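# POWER MIRROR AND THE HARMONIC MEAN: A SHORT PROOF OF THE SHARP RATIO ENVELOPE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Power Mirror improves a behavior policy by differentiating a shifted power mean of the action values. Its main theorem says that every action probability changes by a factor in the sharp interval $[(1-\eta)^{p-1},(1+\eta)^{p-1}]$, where $p$ is the power and $\eta<1$ is the range of the values divided by the shift. The original proof separates $p\ge2$ from $p<2$, and solves an auxiliary optimization problem in the second case. We give one short argument for all $p>1$. The update is a mixture of the behavior policy and a normalized power weighting, and a comparison with the harmonic mean bounds that weighting by an expression free of $p$. We prove the whole theorem, including the gradient formula, the oscillation bounds, sharpness, and the continuous-action version. The only outside inequality used is Jensen's.

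## 1 INTRODUCTION

An offline learner has little evidence about actions that its *behavior policy* seldom takes. It is therefore useful to know how much a policy update can multiply the probability of a single action. The Power Mirror paper (Anonymous, 2026; henceforth [PM]) answers this exactly for an update built from power means. The answer is Theorem 1 of [PM], stated more fully as Theorems 6, 7 and 15 of its supplement. It supplies the constants in that paper's critic-error, behavior-drift and deployment guarantees.

**Where the difficulty lies.** The delicate part is the upper bound for $1<p<2$. With $\alpha=p-1$, the proof in [PM, Appendix O.3] bounds $x^\alpha$ below by a chord and arrives at

$$F(d)=\frac d\eta\left[(1+d)^\alpha-(1+d-\eta)^\alpha\right],\qquad 0\le d\le\eta .$$

It then shows that $F$ is nondecreasing by differentiating, changing variables, estimating the derivative, and differentiating a second auxiliary function. A different argument covers $p\ge2$. We know of no other earlier proof.

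**Removing the exponent.** Rescale the shifted action values $z$ to have mean one. Let $\ell$ and $u$ be their minimum and maximum, and let $m_t$ be their power mean of order $t$. The probability ratio turns out to be a convex combination of $1$ and $(z/m_\alpha)^\alpha$. Both endpoints then come from one chain:

$$1-\eta\;\le\;\frac{\ell}{u}\;\le\;\frac{z}{m_\alpha}\;\le\;\frac{u}{m_{-1}}\;\le\;1+\frac{u-1}{\ell}\;\le\;1+\eta .$$

Each step is either monotonicity of power means or a line of arithmetic.

This note provides: (i) a proof of the two-sided envelope without case distinctions or calculus; (ii) the remaining assertions of the theorem, with no appeal to any result of [PM]; and (iii) the same envelope for the normalized power weighting itself. The complete proof is Appendix C.

## 2 THE UPDATE AND ITS SHARP RATIO ENVELOPE

Fix a state. Let $w$ be the behavior policy, restricted to its finite support, and write $\mathbb E$ for expectation under $w$. Let the action values satisfy $\max Q-\min Q\le D<b$, where $b$ is a fixed shift. For $1<p<\infty$, put $\alpha=p-1$, $\eta=D/b\in[0,1)$, and

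$$z=b+Q-\mathbb EQ,\qquad m_t=(\mathbb E z^t)^{1/t}\quad(t\ne0). \tag{1}$$

Note that $z\ge b-D>0$ and $\mathbb Ez=b$. The backup $C$ and the multiplier $r$ of [PM] are

$$C(Q)=\mathbb EQ+m_p-b,\qquad R=\mathbb E\,(z/m_p)^\alpha,\qquad r=(z/m_p)^\alpha+1-R. \tag{2}$$

The relevant constants are

$$L=(1-\eta)^\alpha,\qquad U=(1+\eta)^\alpha,\qquad H=\max\{1-L,\;U-1\}.$$

**Theorem 1** (Policy formula, envelope and oscillation; [PM])**.**

*(a) The backup is differentiable at $Q$, we have $0<R\le1$, and $\nabla C(Q)=wr$ is a probability vector.*

*(b) Every action satisfies $L\le r(a)\le U$, and hence $|r(a)-1|\le H$.*

*(c) The multiplier satisfies*

$$\frac{\max r}{\min r}\le\frac1L,\qquad \max r-\min r\le H .$$

*In particular, $\max\log r-\min\log r\le\log(1/L)$.*

*(d) For every $p$, $b$ and $D$, each constant in (b) and (c) is the best possible uniformly over $w$ and $Q$, even with two actions.*

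Theorem 7 of [PM] defines $H$ as $1-L$ for $\alpha\le1$ and as $U-1$ for $\alpha\ge1$. This is the same number, because $L+U\le2$ when $x^\alpha$ is concave and $L+U\ge2$ when it is convex.

Part (b) follows at once from the next statement, since $1\in[L,U]$.

**Proposition 1** (Mixture form of the update)**.** *In the setting above,*

$$r=(1-R)\cdot1+R\cdot\Big(\frac z{m_\alpha}\Big)^{\alpha},\qquad 1-\eta\le\frac z{m_\alpha}\le1+\eta . \tag{3}$$

In words, Power Mirror follows the behavior policy with probability $1-R$. With probability $R$ it follows the normalized power weighting $wz^\alpha/\mathbb Ez^\alpha$. Each of these two policies already has its ratio to $w$ in $[L,U]$.

**Why the harmonic mean?** The upper bound in (3) needs a lower bound on $m_\alpha$. The arithmetic mean is such a bound only when $\alpha\ge1$. The minimum of $z$ always is one, but it yields $1/(1-\eta)$ in place of $1+\eta$. The harmonic mean $m_{-1}$ lies below $m_\alpha$ for every $\alpha>0$ and is still large enough to give the sharp constant.

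## 3 CONTINUOUS ACTIONS

The argument uses only expectations and extreme values, so the action set need not be finite.

**Corollary 1** (General action spaces; [PM, Theorem 15])**.** *Let $w$ be any probability measure, and let $Q\in L^\infty(w)$ have essential range at most $D<b$. Then $r\,dw$ is a probability measure, $0<R\le1$, and the derivative of $C$ at $Q$ is $h\mapsto\mathbb E[rh]$. Parts (b) and (c) of Theorem 1 hold almost everywhere, with essential extrema. Their constants are sharp for every atomless $w$.*

## 4 LIMITATIONS AND CONCLUSION

The theorem and its constants belong to [PM]; our contribution is the proof. We do not revisit that paper's convergence or certification results, which can use the envelope unchanged. The proof shows that the envelope has no special behavior at $p=2$. For every power, its upper endpoint reflects one fact: a positive variable with mean one and range at most $\eta<1$ never exceeds $1+\eta$ times its harmonic mean.

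## AI USE STATEMENT

This note was written by an AI model. The proofs rely on no computation and have not been machine-checked.

# APPENDIX

## A BACKGROUND AND RELATED WORK

**Harmonic-mean estimates.** For a random variable with $0<\ell\le z\le u$, the inequality $\mathbb Ez+\ell u\,\mathbb E[1/z]\le\ell+u$ is due to Rennie (1963) and implies that of Kantorovich (1948). Our estimate of $u/m_{-1}$ in (7) is a rearrangement of it. We derive it on the spot by replacing a denominator with its minimum.

**Ratios of power means.** Monotonicity of power means is classical (Hardy et al., 1952). Cargo & Shisha (1962) and Páles & Pasteczka (2019) bound the ratio of two power means in terms of $u/\ell$. That quotient alone cannot give (3). The best bound on $u/m_\alpha$ in terms of it is $u/\ell$ itself, which can approach $1/(1-\eta)$. The position of the arithmetic mean must also be used.

**Bounded-ratio policy updates.** Ao et al. (2026) impose a ratio interval as a constraint and solve for the best policy inside it. In [PM] the update is defined first, and the interval has to be derived from it.

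## B POSITIONING

**What differs from the original proof.** The new step is Proposition 1: the mixture form, followed by the passage from $m_\alpha$ to $m_{-1}$. It replaces the split at $p=2$, the chord estimate for $x^\alpha$, the function $F$, and both derivative computations. It also gives more in the difficult range. With $b=1$ and $\alpha<1$, the argument of [PM] shows $u^\alpha-\mathbb Ez^\alpha\le U-1$. Proposition 1 improves the right side to $(U-1)\,\mathbb Ez^\alpha$, where $\mathbb Ez^\alpha\le1$.

**What is retained.** The chain-rule computation, the bound $R\le1$, the ideas behind the oscillation bounds, and the two-action examples come from [PM]. We prove them again in compact form, merging the two cases of the additive bound.

## C PROOFS

Write $\ell=\min z$ and $u=\max z$. We use

$$m_s\le m_t\le u\qquad\text{for } t>0 \text{ and } 0\ne s<t. \tag{4}$$

The second inequality is clear. For the first, $x^{t/s}$ is convex on $(0,\infty)$, so Jensen's inequality gives $m_s^t=(\mathbb Ez^s)^{t/s}\le\mathbb Ez^t=m_t^t$.

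### C.1 Proof of the policy formula: Theorem 1(a)

By (2) and (4), $R=(m_\alpha/m_p)^\alpha\in(0,1]$. Hence $r>0$ and $\mathbb Er=R+1-R=1$. The map $C$ is smooth on the open set where $z>0$. Moving $Q$ in a direction $h$ moves $z$ in the direction $h-\mathbb Eh$, so the derivative of $C$ in that direction is

$$\mathbb Eh+\mathbb E\big[(z/m_p)^\alpha(h-\mathbb Eh)\big]=\mathbb E[rh].\qquad\square$$

### C.2 Proof of the envelope: Proposition 1 and Theorem 1(b)

The identity in (3) is (2) with $R=(m_\alpha/m_p)^\alpha$. Dividing $Q$, $D$ and $b$ by $b$ changes none of $\eta$, $R$, $r$ and $z/m_\alpha$, so assume $b=1$ from now on. Then $\mathbb Ez=1$ and $u-\ell\le\eta$, which give

$$0<1-\eta\le\ell\le1\le u\le\ell+\eta. \tag{5}$$

For the lower bound,

$$\frac z{m_\alpha}\ge\frac\ell u\ge1-\frac\eta u\ge1-\eta. \tag{6}$$

For the upper bound, note that $u-1\le\eta-(1-\ell)\le\eta-\eta(1-\ell)=\eta\ell$. Since $m_\alpha\ge m_{-1}$ and $u-z\ge0$,

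$$\frac z{m_\alpha}\le\frac u{m_{-1}}=1+\mathbb E\,\frac{u-z}{z}\le1+\mathbb E\,\frac{u-z}{\ell}=1+\frac{u-1}{\ell}\le1+\eta. \tag{7}$$

This proves (3). Thus $r(a)$ is a convex combination of two numbers in $[L,U]$, which proves (b). $\square$

### C.3 Proof of the oscillation bounds: Theorem 1(c)

The multiplier increases with $z$. By (6), $\ell^\alpha\ge Lu^\alpha$. Since also $1-R\ge L(1-R)$,

$$\min r=(\ell/m_p)^\alpha+1-R\ \ge\ L\big[(u/m_p)^\alpha+1-R\big]=L\max r .$$

Next, $m_p\ge m_1=1$ and (5) give

$$\max r-\min r=\frac{u^\alpha-\ell^\alpha}{m_p^\alpha}\le(\ell+\eta)^\alpha-\ell^\alpha=\int_0^\eta\alpha(\ell+x)^{\alpha-1}\,dx .$$

Every power function is monotone on $(0,\infty)$, so the right side is monotone in $\ell\in[1-\eta,1]$. Its values at the two endpoints are $1-L$ and $U-1$, so it is at most $H$. $\square$

### C.4 Proof of sharpness: Theorem 1(d)

Take $w=(\epsilon,1-\epsilon)$ and $Q=(\pm\eta,0)$, and let $\epsilon\downarrow0$. Then $z\to(1\pm\eta,1)$, $m_p\to1$ and $R\to1$. Hence $r\to(U,1)$ for the plus sign and $r\to(L,1)$ for the minus sign. Each bound in (b) and (c) is an equality at one of these two limits. $\square$

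### C.5 Proof for continuous actions: Corollary 1

Let $\ell$ and $u$ be the essential extrema of $z$. Almost everywhere, $z$ lies in a compact subinterval of $(0,\infty)$. Under a small perturbation $h\in L^\infty(w)$, the first-order Taylor remainder of $z^p$ is therefore uniformly $O(\|h\|_\infty^2)$. This justifies the differentiation in C.1.

Since $r$ is a continuous increasing function of $z$, its essential extrema are the values of that function at $\ell$ and $u$. Sections C.2 and C.3 now apply as written. If $w$ is atomless, repeat C.4 with $Q=\pm\eta\,\mathbf 1_E$ for a set $E$ of measure $\epsilon$. $\square$
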